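# Priority Scheduling in a TDD Cell with Saturated Users: Stability Is Decidable for Two Bit Rates and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single time division duplex (TDD) cell in which the base station relays packets between users. One link is served per slot, channels are independent across links and slots, and the scheduler follows a fixed priority list of (link, bit rate) pairs. With two bit rates (ON/OFF links with a common rate), we solve the stability problem for every list and every mix of saturated and Bernoulli sources: the queues are stable if and only if a linear system with one unknown per link is feasible. With three bit rates $\{k,1,0\}$, no computable criterion exists. We construct a fixed cell with saturated sources, a fixed $k$ and a fixed list for which no algorithm can decide, from the rational channel probabilities, whether the base station queues are positive recurrent or transient. In this result the channel probabilities are free parameters, and the list may separate the two hops of a communication. It follows that no algorithm terminating on all inputs approximates the probability of an empty base station within a constant factor.

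## I. Introduction

In a TDD cell, uplink and downlink transmissions take turns on one band. A packet sent from one user to another is stored at the base station (BS) and forwarded in a later slot. A downlink with an empty buffer leaves its slots to other links, and some of these are uplinks that fill other buffers. The queues are therefore coupled through both their arrivals and their service.

Ibrahim, Assaad, Sayrac and Ephremides [1] study this coupling by means of priority policies. They saturate the sources, determine when the BS queues are stable, and obtain the stability region from the resulting throughputs. They treat three users with three bit rates, and any number of users with two. They leave aside the multi-user case with three rates because of its complexity. We ask whether an exact stability condition exists in that case, and show that for general priority lists it does not.

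When the scheduler can be chosen freely, the stability region is described by a linear program [2], [3]; see [4] for recent algorithms. The region of a *given* policy is harder to find. Dominance and monotonicity arguments [5], [6] handle interacting queues with exogenous arrivals, whereas relayed arrivals depend on the other queues.

Several undecidability results are known for other models. Gamarnik [7] treated generalized priority rules that may idle. Gamarnik and Katz treated deterministic multi-station networks that allow finite buffers and zero service times [8], and Skorokhod problems [9], both from a given initial state. They note in [8] that a single work-conserving server is decided by its load. Baeumer and Kresin [10] recently proved that stationarity of Hawkes processes with inhibition is undecidable when the dimension is part of the input. All these models give wide freedom to wire the interactions. In a cell, a link can reduce the service of another only by taking a slot ahead of it in a single list.

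The contributions of this work are as follows:

- For two bit rates, we give the exact stability condition of every priority list, with saturated or Bernoulli sources (Theorem 2). It can be checked in polynomial time.
- For three bit rates and saturated sources, we prove that stability of the BS queues is undecidable (Theorem 3). The system is stochastic, with one work-conserving server, infinite buffers and at most two hops. The users, the rates and the list are fixed.
- For the same cell, we show that no algorithm terminating on all inputs approximates the probability of an empty BS within a constant factor (Corollary 8).

Three restrictions of Theorem 3 should be kept in mind. Our lists rank individual links, while those of [1] rank whole communications. The channel probabilities are not tied to a Rayleigh law, and many links use only one of the two positive rates. Finally, $k$ and the number of users are large constants that we do not evaluate.

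The proof borrows several ideas. Stacks are encoded as in [13]. Controlling all initial configurations of a machine goes back to Hooper [11] and, for stability problems, to [12]. Beating noise by a growing scale is used in [10]. Our clock is a variant of the spiral of Bernard and El Kharroubi [14], and a cyclic clock also appears in [9]. The new ingredients are a way to wire a single priority list, and a circuit that computes exactly although the division of service between the two positive rates is unknown.

Section II describes the model. Sections III and IV treat two and three bit rates, and Section V concludes. The main proofs are in the appendices.

## II. System Model

### A. System of queues

A *UE2BS communication* consists of one uplink. A *UE2UE communication* consists of an uplink, a dedicated BS queue and a downlink. There are $N$ links in total, and buffers are infinite.

A source is either *saturated*, meaning that it always has packets, or *bursty*, meaning that it has independent Bernoulli arrivals with rate in $(0,1)$. The vector $Q(t)$ collects the queues of the downlinks and of the bursty sources. Arrivals join at the end of a slot.

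### B. Set of bit rates

In each slot, link $i$ can carry $k$, $1$ or $0$ packets, with probabilities $p_i^1,p_i^2,p_i^3$, independently across links and slots. We assume $0<p_i^3<1$ for all links, and $p_i^2>0$ for the links represented in $Q$. The *two-rate* model is the case where all $p_i^1=0$; we then write $p_i=p_i^2$.

### C. Priority policies

A priority policy is a list of the *entries* $(i,k)$ and $(i,1)$, in which $(i,k)$ is above $(i,1)$. Entries of probability zero can be omitted. The scheduler scans the list from the top and selects the first entry whose link has that rate and a nonempty queue. The link sends the smaller of its rate and its backlog.

### D. Stability definition

Under these assumptions $Q$ is an irreducible Markov chain with bounded increments. The cell is *stable* if this chain is positive recurrent. With saturated sources, as in [1], this is stability of the BS queues.

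### E. Flows and fluid limits

We write $|x|$ for the $\ell_1$ norm and $x^\pm$ for positive and negative parts. The increment $f(t)-f(s)$ is denoted by $f[s,t]$, or $\Delta f$. Processes are interpolated linearly between slots.

The *flow* at a position of the list is the sum, over elapsed slots, of the probability that the scan reaches this position given the queues at the start of the slot. Let $\nu(t)$ be the largest absolute value, up to time $t$, of the martingale parts in the Doob decompositions of all $Q_i$ and $\mathbf 1\{Q_i=0\}$.

A *fluid limit* is a locally uniform limit $q(t)$ of $Q(Rt)/R$, along sample paths with $R\to\infty$ and $\nu(Rt)/R\to0$ for every $t$. Flows are Lipschitz, so along a subsequence their rescalings converge too. We often use that a Lipschitz function has zero derivative almost everywhere on its zero set.

The next lemma is a form of the standard fluid criterion [15], [16].

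**Lemma 1.** *If every fluid limit vanishes at some time, the cell is stable.*

*Proof.* See Appendix A. ∎

## III. Two Bit Rates

Number the links in priority order, and let $u(i)$ be the uplink that feeds downlink $i$.

**Theorem 2.** *A two-rate cell is stable if and only if there is a vector $y>0$ such that*

$$
y_i=\begin{cases}p_i\big(1-\sum_{j<i}y_j\big)&\text{for a saturated uplink,}\\ \lambda_i&\text{for a bursty uplink with arrival rate }\lambda_i,\\ y_{u(i)}&\text{for a downlink,}\end{cases}\tag{1}
$$

*and*

$$
y_i<p_i\Big(1-\sum_{j<i}y_j\Big)\quad\text{for every downlink and every bursty uplink.}\tag{2}
$$

*Such a vector is unique and gives the link throughputs.*

*Proof.* See Appendix B. ∎

For rational data the condition is checked by linear programming. If all sources are bursty, (2) describes the stability region of the policy by $N$ linear inequalities. The difficulty is that a downlink may be above its uplink. Links of low priority then influence those of high priority, so one cannot argue by induction down the list.

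For example, take one saturated UE2UE communication, with ON probabilities $p_s$ (uplink) and $p_d$ (downlink), and put the downlink first. The cell is stable exactly when $p_s/(1+p_s)<p_d$, and its throughput is then $p_s/(1+p_s)$. This agrees with the formula of [1] at $\alpha=0$.

## IV. Three Bit Rates

### A. Undecidability of stability

Fix a universal Turing machine, and call a binary word $w$ *halting* if the machine halts on it. No algorithm decides which words are halting.

**Theorem 3.** *There are a fixed integer $k$, a fixed cell with saturated sources, a fixed priority policy, and an algorithm that maps each word $w$ to rational channel probabilities, such that the BS queues are positive recurrent if $w$ is halting and transient otherwise. Only uplink probabilities depend on $w$.*

We pass from the machine to a matrix iteration, then to a system of reflected processes, and finally to a priority list.

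### B. From the machine to an iteration

**Lemma 4.** *From $w$ one can compute a rational square matrix $M$, of fixed size and with entries bounded independently of $w$, with the following properties.*

*(a) If $w$ is halting, every nonnegative orbit of $x\mapsto(Mx)^+$ satisfies $\sum_n|x_n|<\infty$.*

*(b) Otherwise there is a nonzero integer vector $x^*\ge0$ such that, for every $c$ and all large $R$, every nonnegative sequence with $x_0=Rx^*$ and*

$$
|x_{n+1}-(Mx_n)^+|\le c\,\omega_n,\qquad \omega_n=(n+1)^5\Big(\sum_{l\le n}|x_l|\Big)^{2/3},\tag{3}
$$

*satisfies $|x_n|/\omega_n\to\infty$.*

*Proof.* See Appendix C. ∎

### C. From the iteration to a reflected circuit

**Definition 5.** A *reflected circuit* is a finite set of coordinates, each of which is either *exact* or a *gate*. Coordinate $i$ has a content $q_i$, a regulator $L_i$ and an input $f_i$. The input is a rational linear form in time and the regulators. The exact coordinates are ordered, and their inputs involve only time and the regulators of gates and of earlier exact coordinates.

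A *$\nu$-solution* consists of continuous functions $q_i\ge0$, $L_i$ and $E_i$. The functions $L_i,E_i$ are nondecreasing and increase only when $q_i=0$, and $E_i=0$ for exact coordinates. On every subinterval,

$$
|\Delta q_i-\Delta f_i-\Delta L_i-\Delta E_i|\le\nu,\qquad \Delta E_i\le\tfrac1{10}\Delta L_i+\nu.\tag{4}
$$

An integer $b\ge1$ is a *rate bound* if the following holds. When a common Lipschitz function $\zeta$ is added to the inputs of all gates, every Lipschitz $0$-solution satisfies $\sum_{\text{gates}}\dot L_i\le b\,(1+\dot\zeta^-)$ almost everywhere.

The terms $E_i$ represent correlations between queues that we cannot compute. They do not vanish in the fluid limit, so the circuit must work for all of their admissible values.

**Lemma 6.** *From $w$ one can compute a reflected circuit, whose coordinates, coefficient bound and rate bound do not depend on $w$, with the following properties.*

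*(a) If $w$ is halting, every Lipschitz $0$-solution on $[0,\infty)$ reaches $q=0$.*

*(b) Otherwise there is an integer vector $q^*\ge0$ such that, for every $c$ and all large $R$, the following holds. Any functions that start from $q(0)=Rq^*$, and form a $c(R+T)^{2/3}$-solution on $[0,T]$ for every $T$, satisfy $|q(t)|\to\infty$.*

*Proof.* See Appendix D. ∎

### D. From the circuit to a cell

The third bit rate allows a downlink to appear twice in the list. We place its rare high-rate entry in the upper part, where it does almost all of the draining. We place its frequent low-rate entry in the lower part, where it blocks almost all remaining slots whenever the queue is nonempty. The uplinks further down then report, with a large gain, how often the queue is empty. Such downlinks realize the gates.

**Lemma 7.** *From a reflected circuit and a rate bound one can compute a three-rate cell with saturated sources and a priority policy. Each coordinate has its own BS queue, and the other BS queues are called auxiliary. There are constants $\pi,c>0$ and a flow $\tau$ with $\pi\le\dot\tau\le1$ such that:*

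*(a) In every fluid limit the auxiliary queues are zero after a finite time. From then on, the other queues form a Lipschitz $0$-solution in the time scale $\tau$.*

*(b) Suppose the auxiliary queues start empty. With probability tending to one as $R\to\infty$, uniformly in the initial state, the contents $q_i=(Q_i-2k)^+$ form a $c(R+T)^{2/3}$-solution on $[0,T]$ for every $T$, in the time scale $\tau$.*

*For circuits with the same coordinates, coefficient bound and rate bound, everything except the uplink probabilities can be chosen the same.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 3.* Apply Lemma 7 to the circuit of Lemma 6. If $w$ is halting, parts (a) show that every fluid limit vanishes at some time, and Lemma 1 applies.

Otherwise take a large integer $R$, and start with $Q_i=Rq_i^*+2k$ and empty auxiliary queues. By parts (b), $|Q(t)|\to\infty$ with positive probability. The chain is irreducible, so it is transient. ∎

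### E. Precision versus complexity

The analysis of [1] rests on the probability that a BS queue is empty. For a stable cell, let $\Pi_0$ be the stationary probability that all BS queues are empty.

**Corollary 8.** *For the cell and policy of Theorem 3, no algorithm that terminates on all rational channel probabilities returns an upper bound on $1/\Pi_0$ whenever the cell is stable. In particular, no such algorithm approximates $\Pi_0$ within a constant factor.*

*Proof.* Let $\sigma$ be the return time to the empty state. Then $\mathbb E\sigma=1/\Pi_0$ if $w$ is halting, and $\mathbb E\sigma=\infty$ otherwise. Obtain the alleged bound. Then run the machine on $w$ while computing $\mathbb E\min(\sigma,n)$ for $n=1,2,\dots$. Either the machine halts or these numbers exceed the bound, and never both. This decides whether $w$ is halting. ∎

## V. Conclusion

For priority lists in a relaying TDD cell with saturated sources, the boundary of decidability lies between two and three bit rates. With two rates, stability reduces to linear conditions, also when sources are bursty. With three, it is undecidable for one fixed cell, so an exact criterion must restrict the cell, the list or the channel law.

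We have not settled the three-rate problem when all sources are bursty, when $k$ is small, or when the list keeps the two hops of each communication together.

## Appendix

### A. Proof of Lemma 1

There is an integer $j$ such that every path with $R=|Q(0)|\ge j$ and $\nu(jR)\le R/j$ reaches $|Q|\le R/2$ by slot $jR$. Otherwise the Arzelà–Ascoli theorem would give a fluid limit with $|q|\ge1/2$ at all times.

Let $\sigma$ be this hitting time, capped at $jR$. By Azuma's inequality, $\mathbb P(\nu(jR)>R/j)\to0$ as $R\to\infty$. Since increments are bounded, for large $R$ we get

$$
\mathbb E|Q(\sigma)|\le\tfrac34R\le|Q(0)|-\mathbb E\sigma/(4j).
$$

The Foster–Filonov criterion [17, Ch. 8] states that such an inequality, for a stopping time $\sigma\ge1$ and all states outside a finite set, makes an irreducible chain with bounded increments positive recurrent. ∎

### B. Proof of Theorem 2

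Step 1 proves necessity. Steps 2 and 3 show that any backlog reduces the share of idle slots, and Step 4 bounds the total reduction.

***Step 1. Necessity.*** In stationarity, let $y_i$ be the probability that link $i$ is served. The scan reaches $i$ with probability $1-\sum_{j<i}y_j$, independently of the channel of $i$. This and conservation of packets give (1) and the weak form of (2). The inequality is strict because the scan reaches an empty queue $i$ with positive probability.

***Step 2. Fluid equations.*** Let $y$ satisfy (1) and (2). Put $y_{N+1}=1-\sum_{i\le N}y_i$, which is at least $\prod_i(1-p_i)>0$. In a fluid limit, let $y_iV_i(t)$ be the time given to link $i$, where $N+1$ stands for idling. Put $v=\dot V$, so that $\sum_iy_iv_i=1$. Define

$$
\langle v\rangle_i=\sum_{j=i+1}^{N+1}y_jv_j\Big/\sum_{j=i+1}^{N+1}y_j .
$$

A saturated or backlogged link receives $p_i/(1-p_i)$ times the flow below it. Comparing with (1) and (2), there is $\gamma>0$ such that almost everywhere:

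- $v_i=\langle v\rangle_i$ for a saturated uplink;
- $v_i\ge(1+\gamma)\langle v\rangle_i$ if $q_i>0$;
- $v_i=1$ for an empty bursty uplink, and $v_i=v_{u(i)}$ for an empty downlink.

***Step 3. A minimum principle.*** Let $m=\min_iv_i$ and suppose $v_{N+1}>m$. Then $m<1$, and $\langle v\rangle_i>m$ for all $i$. By Step 2 no uplink attains the minimum, and hence no downlink does. This is a contradiction, so $v_{N+1}=m\le1$.

If $q_i>0$, then $1=\sum_jy_jv_j\ge m(1+\gamma y_i)$. Thus $v_{N+1}\le1-\gamma'$ whenever $q\ne0$, for a constant $\gamma'>0$.

***Step 4. Cumulative bound.*** Fix $t$ and let $D=\max_{i\le N}(V_i(t)-t)^+$. Since $V_{N+1}(t)\le t$, a saturated uplink has $V_i(t)-t\le(1-y_{N+1})D$. By conservation, a bursty uplink has $V_i(t)\le t+O(|q(0)|)$, and a downlink has $V_i(t)\le V_{u(i)}(t)+O(|q(0)|)$. Hence $D=O(|q(0)|)$.

As $\sum_iy_i(V_i(t)-t)=0$, we get $t-V_{N+1}(t)=O(|q(0)|)$ uniformly in $t$. By Step 3, the total time during which $q\neq0$ is finite. Lemma 1 gives stability.

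Finally, let $y'$ be another solution. Step 3 applies to $v_i=y_i'/y_i$ and to its reciprocal. Thus $\min_iv_i=v_{N+1}=1$, which forces $y'=y$. ∎

### C. Proof of Lemma 4

Step 1 builds a stack machine with weighted steps. Steps 2 and 3 turn it into a piecewise linear map, Step 4 reduces this map to one matrix, and Step 5 treats perturbations. We write $\mathrm{poly}(n)$ for polynomial bounds independent of $R$.

***Step 1. A weighted machine.*** We use five infinite stacks over a finite alphabet with a marker $\#$. They hold the control state, a binary counter, some tokens, and the left and right halves of the tape of the universal machine. The machine repeats the following round.

1. *Reward step.* Overwrite the token and left stacks with $\#^\infty$ and the right stack with $w\#^\infty$. Put the universal machine in its initial state.
2. While the counter has $1$ on top, pop it and push a token. Then replace a top $0$ by $1$, or push $1$ on any other top symbol.
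3. While there is a token on top, pop it, push $0$ on the counter, and perform one step of the universal machine. Here $\#$ is read as a blank and is never removed. Stop for good if the universal machine has halted.

Each step applies a *rule* determined by the five top symbols. On each stack, a rule replaces the top symbol by a word or overwrites the stack. Halted or meaningless tuples have no rule. A round with $j$ tokens takes $2j+3$ steps. Give reward rules the weight $2^9$ and all other rules the weight $1/2$.

Read the counter from the top, treating its first nonbinary symbol and everything below as zeros. Each complete round adds one to it, modulo any power of two. If the universal machine halts on $w$ within $J$ steps, then among any $2^{J+1}$ consecutive rounds one has more than $J$ tokens and stops. So, for halting $w$, *every run from every configuration has finitely many rewards*.

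For nonhalting $w$, consider the *reference run*, which starts at the reward step with otherwise blank stacks. At step $n$, all stack heights above $\#^\infty$ are at most the length of $w$ plus $O(\log(n+2))$. Any $m$ consecutive increments up to step $n$ make at most $m+O(\log(n+2))$ carries. So if $m$ rewards occur between steps $l$ and $n$, then $n-l\le5m+O(\log(n+2))$. The product $S_n^*$ of the first $n$ weights therefore satisfies

$$
S_n^*/S_l^*=2^{10m-(n-l)}\ge2^{n-l}/\mathrm{poly}(n).\tag{5}
$$

***Step 2. Encoding.*** For each symbol $a$, choose a rational map $\phi_a(\xi)=(\xi+c_a)/B$ so that the intervals $\phi_a([0,1])$ are disjoint and lie in $[1/3,2/3]$. Encode a stack $a_1a_2\cdots$ by $\lim_n\phi_{a_1}\circ\dots\circ\phi_{a_n}(0)$.

Conversely, any $\xi\in[0,1]$ has a string of digits: if $\xi\in\phi_a([0,1])$, record $a$ and continue with $\phi_a^{-1}(\xi)$. Pad the string with $\#^\infty$ if this process stops. Rules act affinely on $\xi\in[0,1]^5$. Whenever the five top digits exist, this action agrees with the action on strings.

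For a rule $\rho$ with top symbols $a_1,\dots,a_5$, define the cone

$$
K_\rho=\{S(1,\xi):S\ge0,\ \xi_i\in\phi_{a_i}([0,1])\}\subset\mathbb R_+^6 .
$$

Define $K'_\rho$ in the same way with $[1/4,3/4]$ in place of $[0,1]$. If $\xi$ is within $1/(12B)$, in each coordinate, of the code of a configuration with rule $\rho$, then $S(1,\xi)\in K'_\rho$.

Let $g_\rho$ be the linear map that applies the rule to $\xi$ and multiplies $S$ by its weight. Let $d_\rho$ and $d'_\rho$ be the sums of the violations of the linear inequalities defining $K_\rho$ and $K'_\rho$. Put

$$
g(v)=\sum_\rho\big(g_\rho(v)-\Lambda d_\rho(v)\mathbf 1\big)^+,\qquad \psi(v)=\Lambda\min_\rho d'_\rho(v).
$$

The cones $K_\rho$ meet only at $0$, and $K'_\rho\setminus\{0\}$ lies in the interior of $K_\rho$. By compactness and homogeneity, for a large integer $\Lambda$ we have $g=g_\rho$ on $K_\rho$, and $\psi(v)\ge|v|$ outside $\bigcup_\rho K_\rho$. Also $\psi=0$ on each $K'_\rho$.

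Choose an integer $G\ge1$ with $|g(v)|\le G|v|$. The word $w$ enters only through the rational code of $w\#^\infty$, which lies in $[0,1]$. So $\Lambda$ and $G$ can be chosen independently of $w$.

***Step 3. Removing invalid orbits.*** Define $\Phi(v,e)=(v',e')$ on $\mathbb R_+^7$ by

$$
v'=\big(g(v)-(e-|v|)^+\mathbf 1\big)^+,\qquad e'=G(G+1)\min\{|v|,\ \psi(v)+(2e-|v|)^+\}.\tag{6}
$$

Suppose $e>|v|$ or $v\notin\bigcup_\rho K_\rho$. Then $e'=G(G+1)|v|\ge(G+1)|v'|$. The next iterate has $v''=0$, and the one after it is zero.

In all other cases $v'=g_\rho(v)$ for the applicable rule. So every orbit either reaches zero or follows a run of the machine forever. For halting $w$, all weights of such a run are eventually $1/2$. Hence all orbits of $\Phi$ are summable.

We also note that $\Phi(v,e)=(g_\rho(v),0)$ if $v\in K'_\rho$ and $e\le|v|/2$.

***Step 4. One matrix.*** The map $\Phi$ is built from linear maps and positive parts. It is therefore a composition of a fixed number $D\ge2$ of layers $z\mapsto(M_lz)^+$, whose entries are bounded by an integer $\Lambda'$ independent of $w$. Let $x$ consist of blocks $x^{(l)}$, $l\in\mathbb Z_D$, and set

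$$
(Mx)^{(l+1)}=M_lx^{(l)}-\Lambda'\sum_{l'\ne l}|x^{(l')}|\,\mathbf 1 .
$$

This is linear on the nonnegative orthant. A block whose norm is not strictly the largest has a nonpositive image. So after one step at most one block is nonzero, and it then passes through the layers of $\Phi$ undisturbed. This proves (a).

***Step 5. Perturbed orbits.*** Let $\xi_j^*$ encode the reference run. Let $x^*$ have block $0$ equal to $S(1,\xi_0^*,0)$ and all other blocks zero, where the integer $S$ clears denominators. Put $s_j=RSS_j^*$. For large $R$, we show by induction on $j$ that:

- block $0$ of $x_{jD}$ is $(S_j,S_j\xi_j,e_j)$, with $S_j/s_j\in[1/2,2]$, $\|\xi_j-\xi_j^*\|_\infty\le1/(12B)$ and $e_j\le S_j/2$;
- the other blocks of $x_{jD}$ have norm at most $s_j^{3/4}$;
- $|x_n|=O(s_l)$ for $lD\le n<(l+1)D$ and $l<j$.

Assume this up to $j$. By (5), the next $D$ errors in (3) are at most $\mathrm{poly}(j)s_j^{2/3}$. Since $s_j\ge R2^j/\mathrm{poly}(j)$, this is $o(s_j^{3/4})$ as $R\to\infty$, uniformly in $j$. The third assertion follows.

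Block $0$ is the largest, so $(Mx_{jD})^+$ is supported on block $1$. By Lipschitz continuity, the other blocks of $x_{(j+1)D}$ are $o(s_j^{3/4})$, which gives the second assertion. Block $0$ equals $\Phi(S_j,S_j\xi_j,e_j)+O(s_j^{3/4})$.

By the last remark of Step 3, the correct rule is applied and $e_{j+1}=O(s_j^{3/4})$. The new relative error in $S$ and the new error in $\xi$ are $O(s_j^{-1/4})$. An exact step does not increase the error of a stack multiplied by $B^{\text{height}}$, and $1\le B^{\text{height}}\le\mathrm{poly}(j)$. So all accumulated errors are at most $\sum_j\mathrm{poly}(j)s_j^{-1/4}=O(R^{-1/4})$. This closes the induction.

Finally, let $jD\le n<(j+1)D$. Then $x_{(j+1)D}$ is obtained from $x_n$ in at most $D$ steps with errors $o(s_j)$, so $|x_n|$ is at least a constant times $s_j$. Since $\omega_n\le\mathrm{poly}(j)s_j^{2/3}$, (b) follows. ∎

### D. Proof of Lemma 6

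Steps 1 and 2 define the circuit and give basic bounds. Steps 3 to 5 analyze its clock, its resets and its data transfer. Steps 6 and 7 prove (a) and (b).

***Step 1. The circuit.*** Let $d$ be twice the size of $M$, and let the integer $a\ge1$ bound its entries in absolute value. Define

$$
A^1=\begin{pmatrix}M^+&0\\M^-&0\end{pmatrix},\quad A^2=\begin{pmatrix}I&-I\\0&0\end{pmatrix},\quad A^0=I,\qquad F_r(h)_i=\max_{v\ge0}\sum_jA^r_{ij}(h_j-v)^+ .
$$

For $h=(h',h'')\ge0$ we have $F_1(h)=(M^+h',M^-h')$, $F_2(h)=((h'-h'')^+,0)$ and $F_0(h)=h$. Hence $F_0F_2F_1(h)=((Mh')^+,0)$.

Put $\varepsilon=1/(20ad)$, $\rho=26ad$ and $\sigma=52\rho$. For $r\in\mathbb Z_3$ and $1\le i\le d$, the circuit has the following coordinates.

| Content | Type | Regulator | Input |
|---|---|---|---|
| $C^r$ | gate | $\varepsilon U^r$ | $-t+\frac32U^{r+1}+W^r$ |
| $Y^r$ | gate | $W^r$ | $a\sum_jH_j^{r-1}-U^r$ |
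| $X_i^r$ | gate | $V_i^r$ | $\sum_jA^r_{ij}H_j^{r-1}-U^r-\rho U^{r+1}$ |
| $P_i^r$ | exact | $J_i^r$ | $2V_i^r-U^r-\sigma U^{r+2}$ |
| $H_i^r$ | exact | (unnamed) | $J_i^r-(\sigma+26)U^{r+2}$ |

Inside an input, $H$ stands for its own input plus its regulator. The $P$'s precede the $H$'s.

The $C$'s form a clock, the $X$'s hold data, and the $Y$'s make each clock phase long enough. The pair $P,H$ records the moment at which $X$ empties. Unlike the growth of $V$ afterwards, this moment does not depend on the term $E$ of $X$.

***Step 2. Basic bounds.*** The symbols $\approx$, $\preceq$ and $\succeq$ denote equality and inequalities up to an additive $O(\nu)$. From Step 4 on, over the first $n+1$ phases, they allow $O((n+1)\nu)$. The constants depend only on $a$ and $d$, and all relations are exact when $\nu=0$.

The one-dimensional reflection formulas give, for every coordinate,

$$
(L+E)[s,t]\approx\max_{s\le u\le t}\big(q(s)+f[s,u]\big)^-,\tag{7}
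$$

$$
q(t)\approx\max\Big\{q(s)+f[s,t],\ \max_{s\le u\le t}f[u,t]\Big\}.\tag{8}
$$

By (7), $\Delta J_i^r\preceq\Delta U^r+\sigma\Delta U^{r+2}$. Therefore, on every interval,

$$
\Delta(\text{input of }H_i^r)\preceq\Delta U^r-26\,\Delta U^{r+2},\tag{9}
$$

$$
-(\sigma+26)\Delta U^{r+2}\preceq\Delta H_i^r\preceq\Delta U^r,\tag{10}
$$

$$
\Delta W^r\preceq\Delta U^r+ad(\sigma+26)\Delta U^{r+1}.\tag{11}
$$

For the rate bound, add $\zeta$ to the gate inputs. The regulator of a gate then has derivative at most $(\dot f+\dot\zeta)^-$, so $\varepsilon\dot U^r\le1+\dot\zeta^-$. Inequality (10) uses only exact coordinates, so it still bounds $|\dot H|$. This in turn bounds $\dot W$ and $\dot V$ by a constant times $1+\dot\zeta^-$.

***Step 3. The clock.*** A *phase of type $r$* starts at a time $t_n$ with $C^r(t_n)=0$. It ends at the first time $t_{n+1}\ge t_n$ with $C^{r+1}=0$, where a phase of type $r+1$ starts. Put

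$$
T_n=C^{r+1}(t_n),\quad u_n=U^r[t_n,t_{n+1}],\quad x_n=X^r(t_n),\quad y_n=Y^r(t_n).
$$

During the phase $U^{r+1}$ is constant. Measure increments from $t_n$. From $C^r\ge0$ and (11) we get $\Delta t\preceq1.1\,\Delta U^r$. So the input of $C^{r-1}$ has increment $\succeq0.4\,\Delta U^r$, and (7) gives $\Delta U^{r-1}\approx0$. Then $\Delta W^{r+1}\approx0$ by (11), so $\Delta C^{r+1}\approx-\Delta t$. In particular the phase is finite whenever the noise is sublinear in time, and

$$
t_{n+1}-t_n\approx T_n\preceq1.1u_n,\qquad T_{n+1}\succeq0.4u_n,\qquad u_{n+1}\succeq u_n/3.\tag{12}
$$

On any subinterval of the phase where $C^r>0$, the function $U^r$ is constant, so $\Delta W^r\approx0$. Hence $C^r\approx0$ throughout the phase.

By (10), $H^{r-1}$ is constant during the phase up to $O(\nu)$. By (7), the increment of $L+E$ for $Y^r$ is $\approx(u_n-y_n)^+$. The equation of $C^r$ and (4) now give

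$$
(u_n-y_n)^+/1.1\ \preceq\ T_n\ \preceq\ (u_n-y_n)^++2\varepsilon u_n.\tag{13}
$$

***Step 4. Resets.*** Fix an origin $t_0$ and let $U=U^0+U^1+U^2$. Call $t$ *late* if $U[t_0,t]$ is at least every $H_i^r(t_0)$. Call $t$ *$r$-final* if $U[s,t]\preceq13\,U^r[s,t]$ for all $s\in[t_0,t]$.

In a sequence of phases starting at $t_0$, the end of a phase of type $r$ is $r$-final. Indeed, by (12), the two phases before each phase of type $r$ contribute at most $3$ and $9$ times as much as it does.

*Step 4.a.* If $t$ is late and $(r+2)$-final, then

$$
H_i^r(s)\preceq26\,U^{r+2}[s,t]\qquad(t_0\le s\le t).\tag{14}
$$

To see this, let $u\le s$. By (9), the input over $[u,s]$ is

$$
\preceq U[u,t]-26U^{r+2}[u,t]+26U^{r+2}[s,t]\preceq26U^{r+2}[s,t]-U[u,t].
$$

Now apply (8) on $[t_0,s]$. In particular $H^r(t)\approx0$.

*Step 4.b.* If $t$ is late and $(r+1)$-final, then $q=X_i^r$ and $q=Y^r$ satisfy

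$$
q(t)\preceq\big(q(t_0)-U^r[t_0,t]\big)^+.\tag{15}
$$

Indeed, (14) gives $-26U^{r+1}[s,t]\preceq H_j^{r-1}[s,t]\preceq0$. Since $\rho=26ad$, the input of $q$ over every $[s,t]$ is $\preceq-U^r[s,t]$. Apply (8).

*Step 4.c.* Let $t$ be $(r+2)$-final. Suppose there is a late $(r+1)$-final time $t'\le t$ with $U^{r+1}[t',t]\approx0$. Then $q=P_i^r$ satisfies (15).

First, $|H_j^{r-1}[s,u]|\preceq26U[s,t]$ for $s\le u\le t$. An increase is bounded by (10). A decrease is bounded by (14) at $t'$ if $s\le t'$, and by (10) otherwise. By (7),

$$
V_i^r[s,t]\preceq2\rho\,U[s,t]\preceq26\rho\,U^{r+2}[s,t].
$$

Since $\sigma=52\rho$, the input of $P_i^r$ over $[s,t]$ is $\preceq-U^r[s,t]$. Apply (8) again.

***Step 5. Data transfer.*** Call a phase of type $r$ *clean* if $H^r,P^r,X^{r+1},Y^{r+1}\approx0$ at its start. In a clean phase $n$, let $v=U^r[t_n,\cdot\,]$. By (7) and (4),

$$
(v-x_{n,i})^+/1.1\preceq\Delta V_i^r\preceq(v-x_{n,i})^+ .
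$$

Thus $v-2\Delta V_i^r\preceq\min(v,x_{n,i})$, with approximate equality while $v\le x_{n,i}$. By (7) and (8), $H_i^r\approx\Delta J_i^r\approx\min(v,x_{n,i})$. Put $h_n=H^r(t_{n+1})$. Applying (8) to $X^{r+1}$ and $Y^{r+1}$ gives

$$
h_{n,i}\approx\min(u_n,x_{n,i}),\qquad x_{n+1}\approx F_{r+1}(h_n),\qquad y_{n+1}\approx a|h_n|.\tag{16}
$$

It follows that $x_{n+1,i}\preceq y_{n+1}\preceq ad\,u_n$. If $u_{n+1}<y_{n+1}$, then (12) and (13) give

$$
0.4u_n\preceq T_{n+1}\preceq2\varepsilon y_{n+1}\preceq0.1u_n,
$$

so $u_n\approx0$ and $y_{n+1}\approx0$. In either case $x_{n+1,i}\preceq u_{n+1}$, so the next transfer is complete.

Consequently, from the fourth phase of a run of clean phases onward,

$$
h_n\approx x_n,\qquad x_{n+1}\approx F_{r+1}(x_n),\qquad T_{n+1}\preceq0.65\,T_n+1.5a|x_{n-1}|+a|x_{n-2}|.\tag{17}
$$

For the last bound, $C^{r-1}(t_n)\approx0$ gives $T_{n+1}\approx-T_n+\frac32u_n+\Delta W^{r-1}$. Here $u_n\preceq1.1T_n+y_n$ by (13), and $\Delta W^{r-1}\preceq a|H^{r-2}(t_n)|\approx a|h_{n-2}|$ by (7).

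***Step 6. The halting case.*** Take a Lipschitz $0$-solution, and let $\mathcal Z$ be the set of times at which $C^0=C^1=C^2=0$. While all three are positive, the $U$'s and $W$'s are constant, so all three decrease at rate one.

*Step 6.a. The set $\mathcal Z$ is unbounded.* Suppose not. Beyond $\mathcal Z$ there is a time with $C^r=0<C^{r+1}$ for some $r$. Start a sequence of phases there. A finite limit of the $t_n$ would belong to $\mathcal Z$, so $\sum T_n=\infty$.

By (12), each $U^r$ is then unbounded. Step 4, with $t=t_n$ and $t'=t_{n-1}$, shows that all sufficiently late phases are clean. By (17) and Lemma 4(a), $\sum|x_n|<\infty$. The last bound in (17) then gives $\sum T_n<\infty$, a contradiction.

*Step 6.b. Excursions.* Let $(\alpha,\beta)$ be a component of the complement of $\mathcal Z$ with both ends in $\mathcal Z$. The three clock contents are never all positive in it, since they would then remain positive back to $\alpha$. So a phase of positive length starts at any $s\in(\alpha,\beta)$. By (12), all subsequent phases have positive length, so they avoid $\mathcal Z$ and accumulate at $\beta$. Hence, for all $r$ and all $s\in[\alpha,\beta]$,

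$$
U[s,\beta]\le13\,U^r[s,\beta],\qquad\beta-s\le1.1\,U[s,\beta].\tag{18}
$$

With (8) and (9), this gives $H_i^r(\beta)\le\big(H_i^r(\alpha)-(\beta-\alpha)/1.1\big)^+$.

*Step 6.c. Times in $\mathcal Z$.* At almost every time in $\mathcal Z$, all $\dot C^r=0$, and so all $\dot U^r\le2/3$. Put $S=|H^{r-1}|$. Since $\dot W^r\le\dot U^r+a(\dot S)^-$, the equation of $C^r$ gives

$$
\tfrac32\dot U^{r+1}\ge1-1.1\cdot\tfrac23-a(\dot S)^-=\tfrac4{15}-a(\dot S)^- .
$$

So either $\dot S\le-1/(10a)$ or $\dot U^{r+1}\ge1/9$. In the second case, by (9), every positive $H_j^{r-1}$ has derivative below $-1$. Thus $\dot S\le-1/(10a)$ almost everywhere on $\mathcal Z\cap\{S>0\}$.

Let $t\in\mathcal Z$ have $S(t)>0$. Let $s$ be the last earlier zero of $S$ in $\mathcal Z$, or $\min\mathcal Z$ if there is none. The preceding bound and Step 6.b give $S(t)\le S(s)-(t-s)/(10a)$. So $s=\min\mathcal Z$, and $t$ is bounded. All $H$'s therefore vanish at all large times in $\mathcal Z$.

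At almost every such time, $\dot U^r\ge1/9$ for all $r$, and hence $\dot U\le13\dot U^r$. Choose a large origin $t_0\in\mathcal Z$. With (18), every later $t\in\mathcal Z$ is $r$-final for all $r$, and $U^r[t_0,t]\to\infty$. Step 4, with $t'=t$, gives $q(t)=0$ for large $t\in\mathcal Z$. This proves (a).

***Step 7. The nonhalting case.*** Let $q^*$ have $X^0=(x^*,0)$, $C^1=2|x^*|$ and all other contents zero. Start a phase of type $0$ at $t_0=0$. This phase is clean, all times are late, and $u_0\succeq|x_0|$ by (12). By Step 4, all phases are clean. So (17) holds for all $n\ge0$, with $x_{-1}=x_{-2}=0$.

Let $\hat x_n$ be the first half of $x_{3n}$. Put $\Sigma_n=\sum_{l\le n}|\hat x_l|\ge R$ and $\nu=c(R+t_{3n+3})^{2/3}$. From (12) and (17),

$$
|\hat x_{n+1}-(M\hat x_n)^+|=O((n+1)\nu),\qquad t_{3n+3}=O\big(\Sigma_n+(n+1)^2\nu\big).
$$

The second estimate implies $R+t_{3n+3}=O(\Sigma_n+(n+1)^6)$. Hence $(n+1)\nu=O((n+1)^5\Sigma_n^{2/3})$, with constants independent of $R$. So $\hat x$ satisfies (3), and Lemma 4(b) gives $|\hat x_n|/\omega_n\to\infty$.

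Let $3n\le m\le3n+2$. Throughout phase $m+1$, one of the vectors $H^r$ equals $x_m$ up to $O(\omega_{n+1})$. Moreover $|\hat x_{n+1}|=O(|x_m|+\omega_{n+1})$. So the minimum of $|q|$ over phase $m+1$ tends to infinity with $m$. By continuity $t_m\to\infty$, which proves (b). ∎

### E. Proof of Lemma 7

Steps 1 to 4 construct the list. Step 5 derives the equations of the gates, and Steps 6 and 7 control the auxiliary queues. Inside integrals and differentials, $Q_i$ is the value at the start of the current slot.

***Step 1. Building blocks.*** Suppose the scan reaches an entry whose queue is nonempty. By independence, it selects the entry with probability $h=p_i^1$ for $(i,k)$, and $h=p_i^2/(1-p_i^1)$ for $(i,1)$. Call $\beta=h/(1-h)$ the *odds* of the entry. If the flow just below it is $Z$, the flow just above it is $Z+\beta\int\mathbf 1\{Q_i>0\}\,dZ$.

A *tap* is a block of consecutive uplinks, using only the rates $k$ and $0$, which the scan passes with probability $1/2$. Its *value* $Z$ is the flow just below it, so the flow above it is $2Z$. Let $c_j$ be positive rationals with sum less than $k$. Choose the ON probabilities so that a scan entering the block selects its $j$-th uplink with probability $c_j/(2k)$. A final UE2BS uplink takes the rest of the half. The $j$-th uplink then *feeds* its BS queue with $c_jZ$ packets, up to a martingale.

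A *wire* is a downlink that uses only the rates $1$ and $0$ and is fed from a tap. Its *output* is the flow above it minus the flow below it. The output equals the feed minus the change in backlog, up to $O(\nu)$.

***Step 2. The lower part of the list.*** Number the gates $1,\dots,m$, and let $\delta>0$ be small. From top to bottom, place:

- a *base tap*, whose value is $\tau$;
- a UE2BS uplink that is OFF with probability $\delta$;
- for $i=1,\dots,m$, the rate-$1$ entry of gate $i$, with $h=1-\delta$, followed by a tap of value $Z_i$.

With $Z_0=\delta\tau$, we have $2\,dZ_i=(\delta+(1-\delta)\mathbf 1\{Q_i=0\})\,dZ_{i-1}$. Put $\kappa_i=\delta(\delta/2)^i$ and $B_i=Z_i/\kappa_i$. Then

$$
B_0=\tau,\qquad B_i=B_{i-1}+L_i,\qquad L_i:=\frac{1-\delta}{\delta}\int\mathbf 1\{Q_i=0\}\,dB_{i-1}.\tag{19}
$$

These $L_i$ are the regulators of the gates.

***Step 3. The upper part of the list.*** We build this part upward from the base tap. The base tap and the taps above it are called *upper taps*.

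For $j=1,\dots,m$, add a wire with odds $b+4$ that is fed with $B_j$, and then a tap. Call these wires *readers*, and all later wires *ordinary*. Let $\tilde B_j$ be the output of reader $j$. Put $\tilde B_0=\tau$ and $\tilde L_j=\tilde B_j-\tilde B_{j-1}$. Let $\tilde f_i$ be $f_i$ with time replaced by $\tau$ and the gate regulators replaced by the $\tilde L_j$.

Write $\doteq$ for equality of increments up to a constant times the sum of $1$, $\nu$ and the largest backlog so far of an ordinary wire. Call a process *available* if it is $\doteq$ a rational linear combination of the values of the upper taps built so far. Each $\tilde B_j$ is available, being the value of one tap minus twice that of the previous one.

*A stage.* Let $f$ be available. Write $f\doteq f'-f''$, where $f'$ and $f''$ are combinations of all current upper taps. Their coefficients are one plus the positive parts, and one plus the negative parts, of those of $f$. Let $Z$ be the value of the top tap. Add, in order:

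1. one wire for each term of $f'$;
2. a tap, whose value is $Z^*\doteq2Z+f'$;
3. one wire for each term of $2Z+f''$, above which the flow is $Z^{**}\doteq6Z+2f'+f''$;
4. an entry of the downlink being constructed, whose queue is fed with $3Z^*$;
5. a closing tap.

By construction,

$$
3Z^*-Z^{**}\doteq f.\tag{20}
$$

*Exact coordinates.* For each exact coordinate in order, build a stage with $f=\tilde f_i$. Its downlink uses only the rates $1$ and $0$, with odds $1$. Put $L_i=\int\mathbf 1\{Q_i=0\}\,dZ^{**}$. Its expected departures are $Z^{**}-L_i$, so $Q_i\doteq\tilde f_i+L_i$ by (20). The closing tap has value $2Z^{**}-L_i$. Hence $L_i$ and $Q_i$ become available.

Add in the same way one auxiliary exact queue $Q_{\rm f}$, the *fuse*, with input $\tilde B_m-(b+2)\tau$.

*Gates.* For each gate $i$, build a stage with

$$
f=\tilde f_i+\tilde L_i+\Lambda Q_{\rm f}+(1-\delta)\kappa_{i-1}\tilde B_{i-1}.
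$$

The entry placed in this stage is the rate-$k$ entry of the gate, with odds $1/k$.

***Step 4. Choice of constants.*** Every flow $Z$ in the upper part satisfies $d\tau\le dZ\le\Theta_Z\,d\tau$. Here $\Theta_Z$ is the product of the factors $1+\beta$ from the base tap up to that position, counting $2$ for a tap or a gate entry.

Choose the odds of the ordinary wires from the bottom up. A wire fed with $cZ$ gets odds at least $c\Theta_Z+1$. When it is nonempty, its output rate then exceeds its feed rate by at least $\dot\tau$.

After the exact stages, choose an integer $\Lambda$ so that the tap combinations representing the $\tilde f_i+\tilde L_i$ have derivatives of absolute value at most $(\Lambda-2)\dot\tau$.

The coefficients $(1-\delta)\kappa_{i-1}$ lie in $[0,1]$, so all these choices can be made independently of $\delta$ and $k$. The flow at the top of the list is $t$. We thus obtain a rational $\pi>0$, independent of $\delta$ and $k$, with $\pi\le\dot\tau\le1$. Set $\delta=\pi/100$. Finally, take $k\ge2$ larger than the sum of the coefficients requested from any tap.

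These choices use only the coordinates, the coefficient bound and $b$. This proves the last assertion of the lemma.

***Step 5. Equations of the gates.*** The expected departures of gate $i$ have differential

$$
\min(Q_i/k,1)\,dZ^{**}+(1-\delta)\mathbf 1\{Q_i>0\}\,dZ_{i-1}.
$$

Define

$$
dE_i=(1-Q_i/k)^+\,dZ^{**}+(1-\delta)\mathbf 1\{Q_i=0\}\,dZ_{i-1}.
$$

By (20),

$$
Q_i\doteq\tilde f_i+\tilde L_i+E_i+\Lambda Q_{\rm f}+(1-\delta)\kappa_{i-1}(\tilde B_{i-1}-B_{i-1}).\tag{21}
$$

Let $I_i=\int\mathbf 1\{Q_i=0\}\,dt$. In a slot with $0<Q_i\le k$, the queue empties with probability at least $\dot Z^{**}/k$. An empty queue becomes nonempty with probability at most $3/k$. The Doob decomposition of $\mathbf 1\{Q_i=0\}$ therefore gives, on every interval,

$$
\int\mathbf 1\{0<Q_i\le k\}\,dZ^{**}\le3\,\Delta I_i+O(1+\nu).
$$

So $\Delta E_i\le5\,\Delta I_i+O(1+\nu)$. By (19), $\Delta L_i\ge(1-\delta)\pi\,\Delta I_i/\delta\ge50\,\Delta I_i$. Hence

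$$
\Delta E_i\le\tfrac1{10}\Delta L_i+O(1+\nu).\tag{22}
$$

No independence between queues has been used.

***Step 6. Draining the auxiliary queues.*** Consider a fluid limit.

*Step 6.a. Ordinary wires.* By Step 4, each positive backlog decreases at rate at least $\dot\tau\ge\pi$. Once all are zero they stay zero, and $\doteq$ becomes equality of increments.

*Step 6.b. Readers.* From then on, $\dot B_m\le(b+3)\dot\tau$ almost everywhere. Suppose instead that $\dot B_m>(b+3)\dot\tau$ at a point of differentiability. Reader $m$ either is backlogged, with output rate at least $(b+4)\dot\tau$, or passes on its whole feed. In both cases $\dot q_{\rm f}\ge\dot\tau$.

Since $\kappa_{i-1}\dot B_{i-1}\le\dot\tau$, equation (21) gives, for every gate,

$$
\dot q_i\ge-(\Lambda-2)\dot\tau+\Lambda\dot\tau-\dot\tau>0.
$$

So no gate is at zero and all $\dot L_i=0$. Then $\dot B_m=\dot\tau$, a contradiction.

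As $\dot B_j\le\dot B_m$, every positive reader backlog decreases at rate at least $\dot\tau$. Once all are zero, $\tilde B_j$ and $B_j$ have the same increments.

*Step 6.c. The fuse.* By (21) and (22), the circuit now follows a $0$-solution in the time scale $\tau$, with $\zeta=\Lambda q_{\rm f}$ added to the gate inputs. When $q_{\rm f}>0$, the rate bound gives

$$
\dot q_{\rm f}=\sum_{i\le m}\dot L_i-(b+1)\dot\tau\le b\Lambda(\dot q_{\rm f})^--\dot\tau .
$$

Hence $\dot q_{\rm f}\le-\dot\tau/(1+b\Lambda)$, and the fuse empties and stays empty.

All queues grow at most linearly. So there is a constant $T_*$ such that, if the initial auxiliary backlog is $A$, the auxiliary queues are zero from time $T_*A$ on. This holds whatever the contents of the other queues, and it proves (a).

***Step 7. Sample paths.*** Let $A(t)$ be the total auxiliary backlog, with $A(0)=0$. We claim that $A(t)\le c'(1+\nu(t))$ on every path, for a constant $c'$.

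Otherwise there are paths and times $t_j$ with $R_j:=A(t_j)=\max_{t\le t_j}A(t)$ and $R_j/(1+\nu(t_j))\to\infty$. Rescale time and space by $R_j$ on the window $[(t_j-T_*R_j)^+,t_j]$, and pass to a subsequence along which all increments converge. If a rescaled non-auxiliary content tends to infinity, lower it by a constant so that it stays finite and positive.

The limit satisfies all relations used in Step 6. Either the window has length $T_*$ and starts with auxiliary backlog at most $1$, or it starts with auxiliary backlog $0$. In both cases the final backlog is $0$. By construction it is $1$, and this contradiction proves the claim.

Thus all wire backlogs and the fuse are $O(1+\nu)$, and so is each $\tilde B_j-B_j$. The equations of the exact stages, together with (21) and (22), give (4) with error $O(1+\nu)$.

The functions $L_i$ and $E_i$ increase only in slots that start with $Q_i<k$. Throughout such a slot, $q_i=(Q_i-2k)^+$ is zero.

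Finally, by Azuma's inequality and a union bound, $\nu(t)\le(R+t)^{2/3}$ for all $t$ with probability tending to one as $R\to\infty$, uniformly in the initial state. Since $t\le\tau(t)/\pi$, this proves (b). ∎
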